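\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\note}{\noindent {\bf Notation. }}
\newcommand{\remark}{\noindent {\bf Remark. }}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}_1}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dive}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}

\title{Chebyshev Constant and Energy beyond the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Riesz kernels on $\R^d$ with exponent $s<d-2$, among them the logarithmic kernel in space, Frostman's maximum principle fails and the Chebyshev constant differs from the energy. We determine the largest possible gap: the ball is extremal in every dimension and for every such exponent. Equivalently, the ball has the largest capacity among the lemniscates of a given radius. This gives the best constant in the capacitary weak type inequality for Riesz potentials of every order greater than two. The results follow from a rearrangement inequality, which also bounds a class of infinite quadratic programming problems by one-dimensional ones.
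\end{abstract}
\maketitle

\section{Introduction}

By the theorem of Fekete \cite{fe} and Szeg\H{o} \cite{sz}, the Chebyshev constant of a compact plane set equals its capacity. P\'olya and Szeg\H{o} \cite{ps} introduced the analogous quantities for powers of the distance in space, and the theory was extended by Frostman \cite{f}, Fuglede \cite{fu}, Ohtsuka \cite{o} and others. In terms of the energy $E(\mu)$ and the potential $U^\mu$ of a probability measure, the two quantities are
$$w(K)=\inf_{\mu\in\M(K)}E(\mu),\qquad M(K)=\sup_{\nu\in\M(K)}\inf_{x\in K}U^\nu(x).$$
The first is the value of a quadratic program and the second of a linear one. They agree if the kernel satisfies Frostman's maximum principle, and for continuous kernels Farkas and Nagy \cite{fana} proved the converse. Horv\'ath \cite{ho} based on this identity a method for reducing infinite quadratic programs to finite minimax problems. Our question is how much is lost in passing from $w$ to $M$ when the principle is not available.

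The basic example is the kernel $|x-y|^{-s}$ on $\R^d$, which satisfies the principle only for $s\geq d-2$. For $0<s<d-2$ the standard substitute is Ugaheri's weak maximum principle (\cite{u}, cf. \cite[Theorem 1.5]{la}), which gives $w(K)\leq M(K)\leq 2^sw(K)$. We prove that
\begin{equation}\label{main}
w(K)\leq M(K)\leq \frac{\Gamma\left(\frac{d-s}{2}\right)\Gamma\left(d-1-\frac s2\right)}{\Gamma\left(\frac d2\right)\Gamma(d-1-s)}\,w(K).
\end{equation}
Equality holds on the left for the sphere and on the right for the ball. For $s=d-4$, say, the constant is $d/4$ instead of $2^{d-4}$. There are corresponding results for $s\leq 0$. For instance, a plane lemniscate $\{\prod_j|x-a_j|\leq 1\}$ always has logarithmic capacity one; we show that in $\R^3$ its capacity is at most $2/\sqrt e$, with equality only if all the $a_j$ coincide. For exponents $s\leq -1$ the problem is elementary, because it reduces to the circumradius, cf. Friedman \cite{fr}. For Chebyshev (polarization) constants of balls and other sets see \cite{es}, \cite{hps}, \cite{bhs}, and for recent work on sharp weak type estimates of Riesz potentials see \cite{tw}.

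Our main result is a rearrangement inequality. Take an arbitrary unit charge $\nu$, and move the mass of a measure $\mu$ from each equipotential surface of $\nu$ to the sphere on which a point charge has the same potential, spreading it uniformly. If $s<d-2$, this never increases the energy of $\mu$. For $s>d-2$ the statement is false. For the Newtonian kernel it is a form of the method of prescribed level surfaces \cite{ps2} and of Hersch's harmonic transplantation \cite{he}, which rest on the conservation of flux. There is no such conservation law for $U^\nu$ in our case. When $d-4<s<d-2$, we compose $U^\nu$ with a concave function, as in the smooth truncation of Maz'ya and of Adams and Polking (cf. \cite[Section 3.3]{ah}). An identity of ground state type (cf. \cite{fls}) isolates a nonlocal remainder, and the central step is to show that a point charge maximizes this remainder. All the other dimensions are reached by averaging the energy over projections, a device that goes back to Kaufman \cite{ka}, cf. \cite[Chapter 9]{ma}.

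Section 2 fixes the notation and collects the known facts we need. In Section 3 we prove the rearrangement inequality. Section 4 applies it to lemniscates, to the Chebyshev constant and to infinite quadratic programming. The Appendix contains explicit constants and examples, and discusses the remaining exponents.

\section{Definitions and Notation}

Unless stated otherwise,
$$d\geq 2,\qquad -1<s<d-2,\qquad \gamma:=d-2-s>0 .$$
Let $\M$ be the set of compactly supported probability measures on $\R^d$, and $\M(K)$ the set of those supported on $K$. A measure is {\it radial} if it is invariant under rotations about the origin, and {\it smooth} if it has a $C^\infty$ density. We denote by $\sigma_r$ the uniform probability measure on the sphere $\{|x|=r\}$, by $B(z,r)$ a closed ball, and by $e$ a fixed unit vector.

To treat all the exponents together we use the kernel
$$k(r):=\frac{r^{-s}}{s}\quad(s\neq0),\qquad k(r):=\log\frac1r\quad (s=0).$$
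Thus $k'(r)=-r^{-s-1}$ and $\Delta k(|x|)=-\gamma|x|^{-s-2}$. The potential and the mutual energy are
$$U^\mu(x):=\int k(|x-y|)\,d\mu(y),\qquad E(\mu,\nu):=\int U^\mu d\nu,\qquad E(\mu):=E(\mu,\mu).$$
Potentials are superharmonic. So if $\tau\in\M$ is radial, then $U^\tau(x)=g_\tau(|x|)$ with a nonincreasing function $g_\tau$. We define the constant $c=c_{d,s}$ by
$$E(\sigma_r)=g_{\sigma_r}(r)=k(cr).$$
Its value is given in the Appendix.

For $\mathcal R\subset\M$ let $w(\mathcal R):=\inf_{\mu\in\mathcal R}E(\mu)$. For a nonempty compact set $K$ let $w(K):=w(\M(K))$; this infimum is attained. We measure the capacity as a length, that is $k(\capa K)=w(K)$. Further, let
$$M(K):=\lim_{n\to\infty}\ \sup_{a_1,\dots,a_n\in K}\ \inf_{x\in K}\frac1n\sum_{j=1}^nk(|x-a_j|),\qquad u(K):=\inf_{\mu\in\M(K)}\ \sup_{x\in\R^d}U^\mu(x).$$
This $M(K)$ is the same as in the Introduction, see \cite{o}, \cite{fare}. Finally, $\mu_\varepsilon$ is the convolution of $\mu$ with a fixed smooth radial measure dilated by $\varepsilon$.

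The next lemma is standard.

\begin{lemma}\label{known}
Let $\mu,\nu\in\M$, $E(\mu)<\infty$, and let $K$ be compact.

\noindent{\rm (a)} If $E(\nu)<\infty$, then $2E(\mu,\nu)\leq E(\mu)+E(\nu)$, with equality only for $\mu=\nu$.

\noindent{\rm (b)} $U^\nu<\infty$ $\mu$-almost everywhere.

\noindent{\rm (c)} $U^{\nu_\varepsilon}\uparrow U^\nu$ as $\varepsilon\downarrow0$, and $E(\nu_\varepsilon)\leq E(\nu_\varepsilon,\nu)\leq E(\nu)$.

\noindent{\rm (d)} $w(K)\leq M(K)\leq u(K)=\sup_{\nu\in\M}\inf_{x\in K}U^\nu(x)$.
\end{lemma}

For (a) see \cite[Section 4.4]{bhs}. Part (b) holds because, by the weak maximum principle, the restriction of $\mu$ to $\{U^\mu\leq n\}$ has a locally bounded potential. Part (c) follows from superharmonicity. The first inequality of (d) is \cite[Theorem 3, Corollary 6]{fana}. The equality is the minimax theorem (\cite[Theorem 2.4.1]{ah}, \cite[Lemma 3]{ho}), and it implies the second inequality.

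\begin{defi}
The mean distance $b_\nu(x)\in[0,\infty)$ of $x$ from $\nu\in\M$ is defined by $k(b_\nu(x))=U^\nu(x)$, that is
$$b_\nu(x)=\left(\int|x-z|^{-s}d\nu(z)\right)^{-1/s}\ (s\ne0),\qquad b_\nu(x)=\exp\int\log|x-z|\,d\nu(z)\ (s=0).$$
The set $\{b_\nu\leq r\}$ is a lemniscate of radius $r$.
\end{defi}

For a Dirac measure, $b_{\delta_z}(x)=|x-z|$. If $\nu$ is not a Dirac measure, then $b_\nu>0$ almost everywhere with respect to any measure of finite energy. This is obvious for $s<0$, and it is Lemma \ref{known}(b) for $s\geq0$.

If $b_\nu(x)>0$, then
$$d\nu_x(z):=\left(\frac{b_\nu(x)}{|x-z|}\right)^sd\nu(z)$$
is a probability measure. By the homogeneity of $k$, for every bounded Borel function $t\geq0$ on $\supp\nu$,
\begin{equation}\label{mix}
\int k(t(z))\,d\nu(z)=\int k\left(\frac{b_\nu(x)\,t(z)}{|x-z|}\right)d\nu_x(z),
\end{equation}
provided that $\nu(\{x\})=0$ or $t(x)=0$.

\section{Rearrangement of Energy}

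The following inequality extends Lemma \ref{known}(a): the distance from the centre of a radial measure may be replaced by the mean distance from any measure.

\begin{theorem}\label{T1}
Let $\mu,\nu,\tau\in\M$, where $\mu$ and $\tau$ have finite energy and $\tau\neq\delta_0$ is radial. Then
\begin{equation}\label{trans}
2\int g_\tau(b_\nu(x))\,d\mu(x)\leq E(\mu)+E(\tau).
\end{equation}
Equality holds if and only if $\nu=\delta_z$ for some $z$ and $\mu$ is the translate of $\tau$ by $z$.
\end{theorem}

For $\nu=\delta_z$ this is Lemma \ref{known}(a). So we have to prove strict inequality when $\nu$ is not a Dirac measure.

\subsection{The case $0<\gamma<2$}

In this subsection $0<\gamma<2$. We need four lemmas.

\begin{lemma}\label{conc}
Let $\tau\in\M$ be radial. Then $g_\tau'=(1-\chi_\tau)k'$ on $(0,\infty)$, where $\chi_\tau$ is continuous and nonincreasing, and $0\leq\chi_\tau\leq1$. In particular $g_\tau$ is a concave nondecreasing function of $k$. Moreover $\chi_{\tau_\varepsilon}\to\chi_\tau$ pointwise, and $\chi_\tau$ is not constant if $\tau\ne\delta_0$.
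\end{lemma}

\begin{proof}
Since $s+1<d-1$, the potential of $\sigma_1$ is continuously differentiable. Its derivative is known in terms of the hypergeometric function $F={}_2F_1$, see \cite[(2.2)]{cmsvw}. In our notation the formula reads
$$\chi_{\sigma_1}(r)=\begin{cases}1-\frac\gamma d\, r^{s+2}F\left(1+\frac s2,1-\frac\gamma2;1+\frac d2;r^2\right),& r\leq1,\\[1mm] 1-F\left(1+\frac s2,-\frac\gamma2;\frac d2;r^{-2}\right),& r\geq1.\end{cases}$$
As $0<\gamma<2$, all the coefficients of the first series are positive, and all the nonconstant coefficients of the second are negative. Hence $\chi_{\sigma_1}$ decreases continuously from $1$ at $r=0$ to $0$ at $r=\infty$. By scaling, $\chi_\tau(r)=\int\chi_{\sigma_1}(r/|y|)\,d\tau(y)$. The integrand is a bounded continuous function of $y$, and all the statements follow.
\end{proof}

\note For vector fields $X,Y$ let
$$\langle X,Y\rangle:=\frac12\iint(X(x)-X(y))\cdot(Y(x)-Y(y))\,\kappa(x-y)\,dx\,dy,\qquad \kappa(x):=C_0|x|^{-d-\gamma}.$$
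By Plancherel's theorem this form has the Fourier multiplier $\mathrm{const}\cdot|\xi|^\gamma$. Away from the origin, the Fourier transform of $k(|x|)$ is a positive multiple of $|\xi|^{s-d}=|\xi|^{-2-\gamma}$. Since $s>-1$, the transform of $\nabla k(|x|)$ is the corresponding locally integrable function on the whole space. So we can fix $C_0>0$ such that
\begin{equation}\label{fund}
\langle\nabla f,\nabla U^{\delta_0}\rangle=f(0),\qquad f\in C_c^\infty(\R^d).
\end{equation}
With the same constant, Plancherel's theorem gives for smooth $\mu,\nu\in\M$
\begin{equation}\label{planch}
\langle\nabla (U^\mu-U^\nu),\nabla (U^\mu-U^\nu)\rangle=E(\mu)-2E(\mu,\nu)+E(\nu).
\end{equation}
Let $\mathcal D$ be the set of $f\in C^2(\R^d)$ whose derivatives of order $j=0,1,2$ are $O(|x|^{-s-2-j})$ at infinity.

\begin{lemma}\label{repr}
The formula $\langle\nabla f,\nabla U^\nu\rangle=\int f\,d\nu$ holds, and the double integral converges absolutely, in the following cases.

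\noindent{\rm (a)} $f\in\mathcal D$, and $\nu\in\M$ is smooth or $\nu=\delta_0$.

\noindent{\rm (b)} $f(x)=\eta(x)k(|x|)$ with $\eta\in C_c^\infty(\R^d)$ equal to $1$ near the origin, and $\nu\in\M$ is smooth.
\end{lemma}

\begin{proof}
(a) For $f\in C_c^\infty$ the formula follows from \eqref{fund} by translation and integration. If $f\in\mathcal D$ and $|x|\leq|y|$, then
$$|\nabla f(x)-\nabla f(y)|\leq C(1+|x|)^{-s-3}\min\left(1,\frac{|x-y|}{1+|x|}\right).$$
This bound is integrable against $|\nabla U^\nu(x)-\nabla U^\nu(y)|\,\kappa(x-y)$. Indeed, the region $r\leq|x|\leq2r$, $|y|\geq|x|$ contributes $O(r^{-s-2})$ for large $r$ and $O(r)$ for small $r$. Cutting off and mollifying $f$ preserves the bound with a uniform constant, so dominated convergence applies.

(b) Absolute convergence is checked in the same way, with the roles of the two factors exchanged near the origin. By symmetry the double integral equals $\int\nabla f\cdot Y\,dx$, where
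$$Y(x)=\mathrm{p.v.}\int(\nabla U^\nu(x)-\nabla U^\nu(y))\,\kappa(x-y)\,dy$$
is continuous. Since $f$ and $\nabla f$ are integrable and compactly supported, the formula follows from (a) by mollifying $f$.
\end{proof}

\note In the next two lemmas $\nu$ and $\tau$ are smooth, $\tau$ is radial, and we write $h=U^\nu$, $b=b_\nu$, $g=g_\tau$, $\chi=\chi_\tau$. The function $b$ is smooth and positive, and $\nabla h=-b^{-s-1}\nabla b$. At infinity $b=|x|+O(1)$, $|\nabla b|\to1$, and the second derivatives of $b$ are $O(1/|x|)$. Let
$$J(\nu):=\frac12\iint\big(\chi(b(x))-\chi(b(y))\big)^2\,\nabla h(x)\cdot\nabla h(y)\,\kappa(x-y)\,dx\,dy.$$
We define $J(\delta_0)$ in the same way, with $b=|x|$ and $h=k(|x|)$.

\begin{lemma}\label{red}
The integrals $J(\nu)$ and $J(\delta_0)$ converge absolutely, and for every smooth $\mu\in\M$
$$E(\mu)+E(\tau)-2\int g(b)\,d\mu\geq J(\delta_0)-J(\nu).$$
\end{lemma}

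\begin{proof}
For scalar functions $a_1,a_2$ and a vector field $X$, expanding the products gives
\begin{equation}\label{alg}
\begin{split}
&\langle a_1X,a_2X\rangle-\langle X,a_1a_2X\rangle\\
&\qquad=\frac12\iint(a_1(x)-a_1(y))(a_2(x)-a_2(y))\,X(x)\cdot X(y)\,\kappa(x-y)\,dx\,dy .
\end{split}
\end{equation}
The identity holds pointwise for the integrands. So the right-hand side converges absolutely if both terms on the left do.

Let $R:=k-g$. Since the barycentre of $\tau$ is the origin, $R^{(j)}(r)=O(r^{-s-2-j})$ at infinity. As $R'=\chi k'$, we get $\chi^{(j)}(r)=O(r^{-2-j})$. Put
$$\Psi(r):=\int_r^\infty\chi(t)^2\,t^{-s-1}dt,\qquad\Theta:=R-\Psi .$$
Then $\Psi'=\chi^2k'$ and $\Theta'=\chi(1-\chi)k'=\chi g'$. The functions $R(b)$ and $\Psi(b)$ belong to $\mathcal D$. So does $\Theta(|x|)$, because $g(|x|)$ is smooth and $\chi(|x|)=1+|x|^{s+1}g'(|x|)$ is continuously differentiable.

First apply \eqref{alg} with $X=\nabla k(|x|)$, $a_1=\chi(|x|)$, $a_2=1-\chi(|x|)$. The function $R(|x|)$ is a sum of functions of the two types in Lemma \ref{repr}. Hence
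\begin{equation}\label{Jd}
-J(\delta_0)=\int R(|x|)\,d\tau-\Theta(0)=g(0)-E(\tau)-\Theta(0).
\end{equation}
Next apply \eqref{alg} with $X=\nabla h$, $a_1=a_2=\chi(b)$. With $f:=R(b)$ it gives
$$\langle\nabla f,\nabla f\rangle=\int\Psi(b)\,d\nu+J(\nu).$$
Now expand the inequality $\langle X,X\rangle\geq0$ for $X=\nabla(U^\mu-h+f)$, using \eqref{planch} and Lemma \ref{repr}. We obtain
$$E(\mu)\geq2\int(h-f)\,d\mu-\int\big(h-2f+\Psi(b)\big)\,d\nu-J(\nu).$$
Here $h-f=g(b)$ and $h-2f+\Psi(b)=(g-\Theta)(b)$. Since $(g-\Theta)'=(1-\chi)^2k'\leq0$, the second integral is at most $g(0)-\Theta(0)$. By \eqref{Jd} this equals $E(\tau)-J(\delta_0)$.
\end{proof}

The next lemma is the main step. To state it, let
$$V(x):=\int|x-z|^{2-d}\,d\nu(z),\qquad D:=-\Delta h-\gamma\,b^{-s-2}|\nabla b|^2 ,$$
so $V\equiv1$ if $d=2$. With $\zeta=(x-z)/|x-z|^2$ we have
\begin{equation}\label{var}
D(x)=\gamma\,b(x)^{-s}\left(\int|\zeta|^2d\nu_x(z)-\Big|\int\zeta\,d\nu_x(z)\Big|^2\right)\geq0 .
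\end{equation}
Further, let
$$S_\tau(r):=\int_0^rt^{\gamma-1}\int_{|y|<1}|y|\,\big(\chi_\tau(t|y|)-\chi_\tau(t)\big)^2\kappa(e-y)\,dy\,dt .$$

\begin{lemma}\label{key}
$$J(\delta_0)-J(\nu)\geq\int V\,b^{-\gamma}S_\tau(b)\,D\,dx .$$
\end{lemma}

\begin{proof}
{\it Step 1: integration by parts.} Let
$$G(r,t):=\int_t^r(\chi(v)-\chi(r))^2v^{-s-1}dv\quad(0<t<r),\qquad G(r,t):=0\quad(t\geq r).$$
This function is continuously differentiable, and for $t<r$
$$G_r(r,t):=\frac{\partial G}{\partial r}(r,t)=-2\chi'(r)\int_t^r(\chi(v)-\chi(r))\,v^{-s-1}dv\geq0 .$$
The derivatives of $G$ and $G_r$ with respect to the variable $k(t)$ are $(\chi(t)-\chi(r))_+^2$ and $-2\chi'(r)(\chi(t)-\chi(r))_+$. By Lemma \ref{conc} these are nondecreasing in $k(t)$. Thus, for fixed $r$, both $G(r,t)$ and $G_r(r,t)$ are convex functions of $k(t)$.

Fix a vector $p\neq0$ and write $y=x+p$. The divergence of the field $x\mapsto G(b(x),b(y))\nabla h(x)$ is
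$$\big(\chi(b(y))-\chi(b(x))\big)_+^2\,\nabla h(x)\cdot\nabla h(y)+G\,\Delta h(x)-G_r\,b(x)^{-s-1}|\nabla b(x)|^2,$$
where $G$ and $G_r$ are taken at $(b(x),b(y))$. At infinity $G=O(|x|^{-s-7})$, so the flux through $\{|x|=L\}$ is $O(L^{\gamma-s-7})$, which tends to zero. The last two terms are nonpositive. Hence we may integrate in $x$, and then against $\kappa(p)\,dp$, to get
\begin{equation}\label{parts}
J(\nu)=\iint\Big(G\cdot(-\Delta h(x))+G_r\,b(x)^{-s-1}|\nabla b(x)|^2\Big)\kappa(x-y)\,dy\,dx .
\end{equation}
The same computation is valid for $\delta_0$. In that case the field vanishes near $x=0$, and near $y=0$ it is $O(1+|k(|y|)|)$, which gives no flux because $s<d-1$. Put
$$A(r):=\int G(r,|y|)\,\kappa(re-y)\,dy,\qquad A_1(r):=\int G_r(r,|y|)\,\kappa(re-y)\,dy,$$
$$n(r):=\gamma\,r^{-s-2}A(r)+r^{-s-1}A_1(r).$$
These functions are nonnegative. They are finite and continuous, since $G$ and $G_r$ are $O((r-t)^2)$ near $t=r$ and $\gamma<2$. For $\delta_0$, formula \eqref{parts} becomes
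\begin{equation}\label{Jn}
J(\delta_0)=\int n(|x|)\,dx=\omega\int_0^\infty n(t)\,t^{d-1}dt,
\end{equation}
where $\omega$ is the area of the unit sphere.

{\it Step 2: comparison at a fixed point.} Fix $x$ and let $r=b(x)$. By \eqref{mix} with $t(z)=|y-z|$ and by Jensen's inequality,
$$G(r,b(y))\leq\int G\left(r,\frac{r|y-z|}{|x-z|}\right)d\nu_x(z).$$
Integrate against $\kappa(x-y)\,dy$ and substitute $y'=r(y-z)/|x-z|$. Since $s+\gamma=d-2$,
$$\int G(r,b(y))\,\kappa(x-y)\,dy\leq A(r)\int\left(\frac r{|x-z|}\right)^\gamma d\nu_x(z)=r^{d-2}A(r)V(x).$$
The same holds with $G_r$ and $A_1$ in place of $G$ and $A$. So \eqref{parts} gives
\begin{equation}\label{jen}
J(\nu)\leq\int V\,b^{d-2}\Big(A(b)\,D+n(b)|\nabla b|^2\Big)dx .
\end{equation}

{\it Step 3: a divergence that dominates the integrand.} Let
$$N(r):=\int_0^rn(t)\,t^{2d-3}dt,\qquad Y:=N(b)\,b^{1-d}\,\nabla b .$$
By \eqref{Jn}, $N$ is finite. From $b^{1-d}\nabla b=-b^{-\gamma}\nabla h$ we get $\dive(b^{1-d}\nabla b)=b^{-\gamma}D$. Therefore
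$$\dive Y=b^{d-2}n(b)|\nabla b|^2+b^{-\gamma}N(b)\,D\geq0,$$
and the integrand of \eqref{jen} equals
\begin{equation}\label{split}
V\cdot\big(\dive Y-b^{-\gamma}S(b)\,D\big),\qquad\mbox{where}\quad S(r):=N(r)-r^{d-2+\gamma}A(r).
\end{equation}
We claim that $S\geq S_\tau$. Below $G$ and $G_r$ are taken at $(r,r|y|)$, and the integrals are over $|y|<1$. By scaling,
$$r^{d-2+\gamma}A(r)=r^{d-2}\!\int G\,\kappa(e-y)\,dy,\qquad N'(r)=\int\big(\gamma r^{d-3}G+r^{d-2}G_r\big)\kappa(e-y)\,dy .$$
Near the origin $\chi'(r)=O(r^{s+1})$, so the first expression is $O(r^{d+s+2})$ and $S(0+)=0$. We may differentiate it under the integral sign, because the $r$-derivative of $G(r,r|y|)$ is $O((1-|y|)^2)$ near $|y|=1$ and $O(1+|k(|y|)|)$ near $y=0$, locally uniformly in $r$. The terms with $G_r$ cancel, and we find
$$S'(r)=r^{d-3}\int\Big((r|y|)^{-s}\big(\chi(r|y|)-\chi(r)\big)^2-s\,G\Big)\kappa(e-y)\,dy .$$
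If $s\leq0$, then $-sG\geq0$. If $s>0$, the monotonicity of $\chi$ gives
$$s\,G\leq\big(\chi(r|y|)-\chi(r)\big)^2\big((r|y|)^{-s}-r^{-s}\big).$$
In both cases the large bracket is at least $r^{-s}\min(1,|y|^{-s})(\chi(r|y|)-\chi(r))^2$. As $\min(1,|y|^{-s})\geq|y|$, we have $S'\geq S_\tau'$, and the claim follows.

{\it Step 4: the Newtonian potential of the divergence.} We show that for every $z$
\begin{equation}\label{newt}
\int|x-z|^{2-d}\dive Y(x)\,dx\leq J(\delta_0).
\end{equation}
If $d=2$, the left-hand side is the limit of the flux of $Y$ through large circles. It is at most $2\pi N(\infty)$, which is $J(\delta_0)$ by \eqref{Jn}. If $d\geq3$, let $\psi(r):=\int_r^\infty N(t)\,t^{1-d}dt$. By Tonelli's theorem and \eqref{Jn}, $(d-2)\,\omega\,\psi(0)=J(\delta_0)$. The function $\psi(b)$ is nonnegative and $-\Delta(\psi(b))=\dive Y\geq0$. By the Riesz decomposition theorem, the left-hand side of \eqref{newt} is at most $(d-2)\,\omega\,\psi(b(z))\leq J(\delta_0)$.

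Integrating \eqref{newt} against $\nu$ we get $\int V\dive Y\,dx\leq J(\delta_0)$. Together with \eqref{jen}, \eqref{split} and $S\geq S_\tau$, this proves the lemma.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{T1} for $0<\gamma<2$)]
For smooth measures, Lemmas \ref{red} and \ref{key} give
\begin{equation}\label{def}
E(\mu)+E(\tau)-2\int g_\tau(b_\nu)\,d\mu\geq\int V\,b_\nu^{-\gamma}S_\tau(b_\nu)\,D\,dx .
\end{equation}
Since $g_\tau(b_\nu)$ is continuous and $E(\mu_\varepsilon)\leq E(\mu)$, this extends to every $\mu\in\M$.

Now let $\mu,\nu,\tau$ be as in the theorem, with $\nu$ not a Dirac measure, and apply \eqref{def} to $\mu,\nu_\varepsilon,\tau_\varepsilon$. By Lemma \ref{known}(c) we have $E(\tau_\varepsilon)\leq E(\tau)$, $b_{\nu_\varepsilon}\downarrow b_\nu$ and $g_{\tau_\varepsilon}(b_{\nu_\varepsilon})\uparrow g_\tau(b_\nu)$. It remains to see that the right-hand side has a positive lower limit.

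At each $x\notin\supp\nu$, the values of $V$, $b$ and $D$ for $\nu_\varepsilon$ converge to those for $\nu$. These limits are positive; for $D$ this follows from \eqref{var}, since $z\mapsto\zeta$ is injective. By Lemma \ref{conc} and Fatou's lemma, $\liminf S_{\tau_\varepsilon}(b_{\nu_\varepsilon}(x))\geq S_\tau(b_\nu(x))$. This is positive for large $|x|$, because $\chi_\tau$ is continuous and not constant. Another application of Fatou's lemma completes the proof.
\end{proof}

\subsection{Projections}

For $\gamma\geq2$ the form $\langle\cdot,\cdot\rangle$ is not available. However, inequality \eqref{trans} passes from one dimension to all the higher ones. For this it is essential that $\tau$ is an arbitrary radial measure, since the projection of $\sigma_r$ is not carried by a sphere.

\begin{proof}[Proof (of Theorem \ref{T1} for $\gamma\geq2$)]
Let $m:=\lfloor s\rfloor+3$. Then $2\leq m<d$ and $0<m-2-s\leq1$, so the theorem and Lemma \ref{conc} hold in $\R^m$ for the same kernel $k$.

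Let $P:\R^d\to\R^m$ be a Haar distributed orthogonal transformation followed by the projection to the first $m$ coordinates, and denote the expectation by $\mathbf E$. Since $s<m$, the number $\mathbf E\,k(|Pe|)$ is finite; write it as $k(\theta)$ with $\theta>0$. By homogeneity, the random map $T:=P/\theta$ satisfies
$$\mathbf E\,k(|Tx|)=k(|x|),\qquad x\in\R^d.$$
We write $T\mu$ for the image of $\mu$ under $T$. The measure $\tau':=T\tau$ is radial, is different from $\delta_0$, and does not depend on $T$. By Tonelli's theorem, for every unit vector $\xi$,
\begin{equation}\label{av}
\mathbf E\,E(T\mu)=E(\mu),\qquad E(\tau')=E(\tau),\qquad\mathbf E\,g_{\tau'}(r|T\xi|)=g_\tau(r).
\end{equation}

Suppose that $\nu$ is not a Dirac measure. Then almost surely $T\nu$ is not a Dirac measure and $E(T\mu)<\infty$. We apply the strict inequality in $\R^m$ to $T\mu$, $T\nu$, $\tau'$ and take expectations:
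\begin{equation}\label{low}
2\int\mathbf E\,g_{\tau'}\big(b_{T\nu}(Tx)\big)\,d\mu(x)<E(\mu)+E(\tau).
\end{equation}
For $\mu$-almost every $x$ we have $b_\nu(x)>0$. For such an $x$ put $\xi_z=(x-z)/|x-z|$. Formula \eqref{mix} with $t(z)=|T(x-z)|$ reads
$$k\big(b_{T\nu}(Tx)\big)=\int k\big(b_\nu(x)|T\xi_z|\big)\,d\nu_x(z).$$
By Lemma \ref{conc}, $g_{\tau'}$ is a concave nondecreasing function of $k$. So Jensen's inequality and \eqref{av} give
$$\mathbf E\,g_{\tau'}\big(b_{T\nu}(Tx)\big)\geq\int\mathbf E\,g_{\tau'}\big(b_\nu(x)|T\xi_z|\big)\,d\nu_x(z)=g_\tau(b_\nu(x)).$$
Substituting this into \eqref{low} proves the theorem.
\end{proof}

\begin{defi}
The rearrangement of $\mu\in\M$ along $\nu\in\M$ is the radial measure $\mu^\nu\in\M$ determined by
$$\mu^\nu(B(0,r))=\mu(\{b_\nu\leq r\}),\qquad r\geq0 .$$
\end{defi}

\begin{theorem}\label{T2}
For all $\mu,\nu\in\M$,
$$E(\mu^\nu)\leq E(\mu).$$
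If $E(\mu)<\infty$, equality holds if and only if $\nu=\delta_z$ for some $z$ and $\mu$ is invariant under rotations about $z$.
\end{theorem}

\begin{proof}
We may assume that $E(\mu)<\infty$. If $\mu^\nu=\delta_0$, then $b_\nu=0$ $\mu$-almost everywhere, so $\mu=\nu=\delta_z$ and there is nothing to prove. In general, the integral in \eqref{trans} equals $E(\tau,\mu^\nu)$. With $\tau=(\mu^\nu)_\varepsilon$, Theorem \ref{T1} and Lemma \ref{known}(c) give
$$E(\mu)\geq2E(\tau,\mu^\nu)-E(\tau)\geq E(\tau,\mu^\nu),$$
and the last expression tends to $E(\mu^\nu)$. In particular $E(\mu^\nu)<\infty$. The case of equality now follows from Theorem \ref{T1} with $\tau=\mu^\nu$.
\end{proof}

\section{Chebyshev Constant and Quadratic Programming}

In this section we turn the rearrangement inequality into bounds for minimal energies.

\subsection{Lemniscates and the Chebyshev constant}

\begin{theorem}\label{T3}
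Let $K\subset\R^d$ be compact, $\nu\in\M$ and $r=\sup_Kb_\nu$. Then
$$\capa K\leq c_{d,s}\,r .$$
If $\capa K>0$, equality holds if and only if $\nu=\delta_z$ and $\partial B(z,r)\subset K\subset B(z,r)$ for some $z$. In particular $c_{d,s}$ is the capacity of the unit ball.
\end{theorem}

\begin{proof}
Assume that $\capa K>0$, and take $\mu\in\M(K)$ with $E(\mu)=w(K)<\infty$. This is not a Dirac measure, so $b_\nu$ does not vanish $\mu$-almost everywhere, and $r>0$. Apply Theorem \ref{T1} with $\tau=\sigma_r$. On $K$ we have $g_\tau(b_\nu)\geq g_\tau(r)=E(\sigma_r)$, hence
$$w(K)\geq E(\sigma_r)=k(cr).$$
If equality holds, then $\nu=\delta_z$ and $\mu$ is uniform on $\partial B(z,r)$, which gives the two inclusions. Conversely, $\partial B(z,r)\subset K$ implies $w(K)\leq E(\sigma_r)$.
\end{proof}

We can now state the sharp substitute for the identity $M(K)=w(K)$.

\begin{theorem}\label{T4}
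Let $d\geq2$ and $-1<s<d-2$. For every nonempty compact $K\subset\R^d$,
$$w(K)\leq M(K)\leq u(K)\leq\begin{cases}(c_{d,s})^s\,w(K),&s\neq0,\\ w(K)+\log c_{d,0},&s=0.\end{cases}$$
The first inequality is an equality for a sphere, and the other two are equalities for a ball.
\end{theorem}

\begin{proof}
The right-hand side equals $k(\capa K/c)$. By Theorem \ref{T3}, for every $\nu\in\M$
$$\inf_KU^\nu=k\Big(\sup_Kb_\nu\Big)\leq k\Big(\frac{\capa K}{c}\Big).$$
So the inequalities follow from Lemma \ref{known}(d). For the unit ball the right-hand side is $k(1)$, and placing all the points $a_j$ at the centre shows that $M(K)\geq k(1)$. For the unit sphere, every $\nu\in\M(K)$ satisfies $\inf_KU^\nu\leq E(\nu,\sigma_1)=E(\sigma_1)=w(K)$.
\end{proof}

For $s>0$, let $C_s(H)$ be the inner Riesz capacity in its usual normalization:
$$C_s(H):=\sup\left\{\Big(\iint|x-y|^{-s}d\mu(x)\,d\mu(y)\Big)^{-1}:\ \mu\in\M,\ \supp\mu\subset H\right\}.$$

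\begin{corollary}\label{weak}
Let $0<s<d-2$. For every finite positive measure $\nu$ and every $\lambda>0$,
$$C_s\left(\Big\{x:\int|x-z|^{-s}d\nu(z)\geq\lambda\Big\}\right)\leq C_s(B(0,1))\,\frac{\nu(\R^d)}{\lambda}.$$
Equality holds for point masses.
\end{corollary}

\begin{proof}
We may assume that $\nu(\R^d)=1$. Let $K$ be a compact subset of the level set. Replace $\nu$ by its image under the nearest point map onto the convex hull of $K$. Then $\nu\in\M$, and its potential on $K$ has not decreased. Thus $b_\nu\leq\lambda^{-1/s}$ on $K$, and Theorem \ref{T3} gives $C_s(K)=(\capa K)^s\leq c^s/\lambda$. For a point mass the level set is a ball of radius $\lambda^{-1/s}$.
\end{proof}

\remark The bound for $u(K)$ says that $K$ carries a probability measure whose potential is everywhere at most $k(\capa K/c)$. This measure need not be the equilibrium measure, and we make no claim about the pointwise maximum principle.

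\subsection{Infinite quadratic programming}

Theorem \ref{T2} applies to problems with infinitely many constraints, of the type studied in \cite{ho}. Let $Z$ be any set, let $\Phi:[0,\infty)\times Z\to\R$ be continuous in its first variable, and let $a:Z\to\R$. For $\nu\in\M$ put
$$\mathcal R_\nu:=\left\{\mu\in\M:\ \int\Phi(b_\nu(x),z)\,d\mu(x)\geq a(z)\quad\forall z\in Z\right\}.$$
Equality constraints are included, as pairs of inequalities.

\begin{corollary}\label{qp}
For every $\nu\in\M$,
$$w(\mathcal R_\nu)\geq w(\mathcal R_{\delta_0})=\inf\{E(\tau):\ \tau\in\mathcal R_{\delta_0}\ \mbox{is radial}\}.$$
\end{corollary}

\begin{proof}
If $\mu\in\mathcal R_\nu$, then $\mu^\nu$ is a radial element of $\mathcal R_{\delta_0}$, and $E(\mu^\nu)\leq E(\mu)$. The same argument with $\nu=\delta_0$ gives the equality.
\end{proof}

The last infimum is a quadratic program on the half-line. Thus the best lower bound that is valid for all $\nu$ comes from a one-dimensional problem.

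\section{Appendix}

Here we give the constants and some examples. By \cite[(1.4), (1.5)]{cmsvw} or \cite[Appendix A]{cl},
$$(c_{d,s})^s=\frac{\Gamma\left(\frac{d-s}{2}\right)\Gamma\left(d-1-\frac s2\right)}{\Gamma\left(\frac d2\right)\Gamma(d-1-s)}\quad(s\neq0),\qquad c_{d,0}=\lim_{s\to0}c_{d,s}.$$
So for $s>0$ Theorem \ref{T4} contains \eqref{main}. Since $\iint|x-y|^2d\sigma_1d\sigma_1=2$, the inequality between power means gives $c_{d,s}<\sqrt2$. For fixed $s$ the constant tends to $\sqrt2$ as $d\to\infty$, see \cite{cl}.

\medskip

\noindent{\bf Examples.}

\noindent{\bf (1)} We have $c_{3,0}=2/\sqrt{\mathrm e}$. By Theorem \ref{T3}, for every compact $K\subset\R^3$ and all $a_1,\dots,a_n\in\R^3$,
$$\max_{x\in K}\prod_{j=1}^n|x-a_j|\geq\left(\frac{\sqrt{\mathrm e}}{2}\,\capa K\right)^n,$$
where $\capa$ is the logarithmic capacity. This is the three-dimensional form of the classical lower bound for the norm of a monic polynomial, and it is sharp for every $n$.

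\noindent{\bf (2)} For the kernel $|x-y|^{-1}$ the ratio $M(K)/w(K)$ is always $1$ in $\R^3$. Its maximum is $3\pi/8$ in $\R^4$ and $5/4$ in $\R^5$.

\noindent{\bf (3)} Let $-1<s\leq d-4$. By \cite[Theorem 1.4]{cmsvw}, each $\sigma_r$ minimizes $E(\tau)+t\int|x|^2d\tau$ for a suitable $t>0$. So it has the least energy among the probability measures with second moment $r^2$. Corollary \ref{qp} then shows that the supremum in Theorem \ref{T3} can be replaced by a quadratic mean:
$$E(\mu)\geq k\left(c_{d,s}\Big(\int b_\nu^2\,d\mu\Big)^{1/2}\right),\qquad\mu,\nu\in\M .$$

\noindent{\bf (4)} For $s>0$, nearly extremal lemniscates need not be close to a ball. Let $\nu=\sum_jm_j\delta_{La_j}$ with finitely many distinct points $a_j$ and $\sum_jm_j=1$. The lemniscate of radius $1$ contains the balls $B(La_j,m_j^{1/s})$. Put the mass $m_j$ uniformly on the boundary of the $j$th ball. As $L\to\infty$, the energy of this measure tends to $\sum_jm_j^2\,k(c\,m_j^{1/s})=k(c)$. Hence the capacity of the lemniscate tends to $c$.

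\medskip

Finally we consider the other exponents. If $s\leq-1$, then $b_\nu(x)\geq|x-z|$ by Jensen's inequality, where $z$ is the barycentre of $\nu$. So a lemniscate of radius $r$ lies in a ball of radius $r$, and the ball is again extremal, cf. \cite{fr}. If $d-2\leq s<d$, Frostman's principle gives $w(K)=M(K)=u(K)$. Together with Theorem \ref{T4}, this determines the largest gap between the Chebyshev constant and the energy for every $s<d$.

For $d-2<s<d$ Theorem \ref{T2} is false. Let $\mu=\nu$ be the equilibrium measure of a ball of capacity $1$. Then $b_\nu=1$ on the ball, so $\mu^\nu=\sigma_1$. Now $U^{\sigma_1}$ is strictly subharmonic inside the unit sphere, and therefore $E(\mu^\nu)>U^{\sigma_1}(0)=k(1)=E(\mu)$.

\end{document}
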